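\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mB}{\mathsf{B}}
\newcommand{\mG}{\mathsf{G}}
\newcommand{\mH}{\mathsf{H}}
\newcommand{\mI}{\mathsf{I}}
\newcommand{\mK}{\mathsf{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{The Gaussian Wiretap Channel with Arbitrary Linear Taps and its Strong Secrecy Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
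\begin{document}
\maketitle

\begin{abstract}
A Gaussian wiretap channel is studied in which the wiretapper, besides her noisy channel output, learns $\alpha n$ linear functionals of the whole length-$n$ codeword without noise. She knows the code, and may choose each functional after seeing her noisy output and the values of the earlier functionals. The strong secrecy capacity is determined for every real multiple-antenna channel with fixed, known channel matrices and a total power constraint. With one antenna at each terminal and signal-to-noise ratios $s_1>s_2$ at the receiver and the wiretapper, it equals $\frac12 d(\alpha\|\beta)$ for $\alpha\le\beta$ and zero otherwise, where $d$ is the binary divergence and $\beta=(s_1-s_2)/(1+s_1)$. The capacity is the same whether the functionals are chosen adaptively or fixed in advance. The capacity region is also determined for the two-receiver broadcast channel with confidential messages in which each receiver decodes from its noisy output and attacks the other message with such taps. Achievability uses one binning function that extracts a key from essentially all Gaussian posteriors the wiretapper can reach. The converse rests on a sharp inequality, valid for every distribution on a Euclidean ball, that compares the information in a random projection with the information in a noisy observation.
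\end{abstract}

\section{Introduction}
In the wiretap channel of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK}, the wiretapper has no control over what she receives. Ozarow and Wyner \cite{OW} let her select a fraction $\alpha$ of the codeword symbols, under the assumption that the main channel is noiseless. That assumption was removed in \cite{NY15,GCP}. Nafea and Yener \cite{NY} then merged the two models. Their wiretapper reads $\alpha n$ symbols of her choice and receives the others through a noisy channel with output $V$. For finite alphabets they obtained the strong secrecy capacity
\begin{equation}\label{eq:NY}
\max_{U-X-YV}\big[I(U;Y)-I(U;V)-\alpha I(U;X|V)\big]^+ ,
\end{equation}
and they asked for multi-terminal versions and for stronger wiretappers that can still be defeated. Related results include the capacity with type-constrained states \cite{GCP2} and achievable regions for broadcast channels whose receivers tap symbols \cite{NYbc}. In these works the wiretapper acts on individual symbols, and her choice does not depend on what she hears.

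On a Gaussian channel, individual symbols have no special status. A wiretapper who can capture some time slots might instead capture a frequency band, a set of spreading sequences, or a moving beam. It is therefore natural to limit only the number of signal dimensions that she captures. Over finite fields, security against arbitrary linear observations is well understood in network coding \cite{SK}. For Gaussian channels without taps, the secrecy capacity is known with one antenna \cite{LH} and with many \cite{KW,OH,LS,BLPS}, and so is the capacity region with two confidential messages \cite{LLPS}. The closest work with noiseless observations is that of He and Yener \cite{HY}. Their wiretapper sees a fixed number of linear combinations of the antenna signals at each time, with coefficients that vary arbitrarily but independently of the signal. Using artificial noise \cite{GN}, they found achievable rates that are optimal in degrees of freedom.

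In this paper the wiretapper receives her entire noisy output and then takes $\alpha n$ noiseless linear measurements of the entire space-time codeword, each chosen in the light of all she has seen. Her strategies include those of \cite{NY} and \cite{HY}, read for real Gaussian channels. For fixed, known channel matrices and a total power constraint, we find the exact strong secrecy capacity at every power and for every number of antennas. It is the maximum over input covariances of an explicit function of generalized eigenvalues, and it reduces to half a binary divergence for one antenna. We also find the capacity region when two receivers each decode their own message from their noisy output and use linear taps against the other message. The results of \cite{LH,KW,OH,LS,LLPS} under a total power constraint are the case $\alpha=0$.

For achievability we pass through a key agreement problem, following \cite{YAG,NY}. A doubly exponential union bound then gives one binning function that serves a whole class of sources, an idea found in \cite{TV,GCP,NY} and combined with a net of channel states in \cite{HY}. Here the net is placed on the wiretapper's posterior distributions instead of her strategies. These posteriors are Gaussian whatever she does, so they have only $O(n^2)$ parameters.

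The converse is the main difficulty. The converse of \cite{NY} lets nature choose the tapped positions. This is too weak here, because Gaussian inputs need not maximize \eqref{eq:NY}; see Section~\ref{sec:disc}. We let nature choose a subspace, and prove a sharp comparison between a random projection and additive noise (Lemma~\ref{lem:proj}). It is similar in spirit to Samorodnitsky's comparison of noise and erasures on the binary cube \cite{Sam}. The proof borrows three tools from the study of random linear estimation: adding measurements one at a time and approximating each by a Gaussian \cite{RP,Reeves}, exchanging measurements for a Gaussian side channel \cite{BMDK}, and using that side channel to weaken posterior correlations \cite{Eldan,EAM}. The estimation results \cite{RP,BMDK} concern signals with independent components. A converse has to cover an arbitrary code, and Lemma~\ref{lem:proj} assumes only a bound on the norm.

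Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the results. Achievability and the converse are proved in Sections~\ref{sec:ach} and~\ref{sec:conv}. Sections~\ref{sec:disc} and~\ref{sec:conc} contain a discussion and conclusions, and the lemmas are proved in the appendices.

\section{Channel Model and Definitions}\label{sec:model}
Logarithms are natural and rates are in nats. We write $[x]^+=\max\{x,0\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. Total variation distance is denoted by $\V$, differential entropy by $h$, and binary entropy by $H_b$. The binary divergence is
\[
d(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b},\qquad d(0\|0)=0 .
\]

The transmitter has $t$ antennas and sends $\bX=(X_1,\dots,X_n)\in\R^{tn}$. The receiver and the wiretapper obtain $\bY$ and $\bV$, where
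\begin{equation}
Y_i=\mH X_i+N_i,\qquad V_i=\mG X_i+N_i',\qquad i=1,\dots,n .
\end{equation}
The real matrices $\mH$ and $\mG$ are fixed and known to all parties. The noise vectors are independent and standard Gaussian.

Let $\alpha\ge0$ and $\mu=\lfloor\alpha n\rfloor$. A \emph{strategy} $\sigma$ is a list of Borel maps $a_1,\dots,a_\mu$ with values in $\R^{tn}$. It produces the \emph{taps} $T_l$ and the \emph{view} $Z_\sigma$,
\begin{equation}
T_l=\big\langle a_l(\bV,T_1,\dots,T_{l-1}),\,\bX\big\rangle,\qquad Z_\sigma=(\bV,T_1,\dots,T_\mu).
\end{equation}
The strategy is \emph{non-adaptive} if the maps are constant. Strategies may depend on the code. Randomized strategies need no separate treatment, since their leakage is an average over deterministic ones.

A code of rate $R$ consists of a message $M$ uniform on $\lceil e^{nR}\rceil$ values, a stochastic encoder with $\E\|\bX\|^2\le nP$, where $P>0$, and a decoder $\hat M(\bY)$. There is no shared randomness. The rate $R$ is achievable if some sequence of codes satisfies
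\begin{equation}\label{eq:def}
\Prob(\hat M\ne M)\to0\qquad\text{and}\qquad\sup_\sigma I(M;Z_\sigma)\to0 .
\end{equation}
The supremum of these rates is denoted by $\mathsf C_s(\alpha)$.

In the \emph{broadcast model} the encoder has two independent uniform messages $M_1$ and $M_2$, of rates $R_1$ and $R_2$. Receiver 1 must decode $M_1$ from $\bY$ alone, and receiver 2 must decode $M_2$ from $\bV$ alone. The message $M_k$ is attacked by the other receiver, which uses its own noisy output and $\lfloor\alpha_kn\rfloor$ adaptive taps. With $Z_\sigma$ denoting that receiver's view, we require $\sup_\sigma I(M_k;Z_\sigma,M_{3-k})\to0$ for $k=1,2$. The capacity region is the closure of the set of achievable pairs.

\section{Main Results}\label{sec:main}
Let $\mathcal K=\{\mK\succeq0:\tr\mK\le P\}$. For $\mK\succeq0$, let $\gamma_1,\dots,\gamma_t>0$ be the eigenvalues of
\[
\big(\mI+\mK^{1/2}\mG^T\mG\mK^{1/2}\big)^{-1}\big(\mI+\mK^{1/2}\mH^T\mH\mK^{1/2}\big),
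\]
and put $\beta^{(1)}_j(\mK)=[1-1/\gamma_j]^+$ and $\beta^{(2)}_j(\mK)=[1-\gamma_j]^+$. For $\beta\in[0,1)^t$ define
\begin{equation}\label{eq:Phi}
\Phi(\beta,\alpha)=\sup_{0<\lambda\le1}\ \frac12\Big[\alpha\log\lambda-\sum_{j=1}^t\log(1-\beta_j+\lambda\beta_j)\Big].
\end{equation}
The derivative of the bracket in $\beta_j$ lies between $0$ and $1/(1-\beta_j)$ for all $\lambda$. Hence $\Phi$ is continuous and nondecreasing in $\beta$.

\begin{theorem}\label{thm:main}
For all $\mH$, $\mG$, $P>0$ and $\alpha\ge0$, the strong secrecy capacity is
\begin{equation}\label{eq:main}
\mathsf C_s(\alpha)=\max_{\mK\in\mathcal K}\Phi\big(\beta^{(1)}(\mK),\alpha\big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:bc}
For all $\mH$, $\mG$, $P>0$ and $\alpha_1,\alpha_2\ge0$, the capacity region of the broadcast model is
\begin{equation}
\bigcup_{\mK\in\mathcal K}\Big\{(R_1,R_2):\ 0\le R_k\le\Phi\big(\beta^{(k)}(\mK),\alpha_k\big),\ k=1,2\Big\}.
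\end{equation}
\end{theorem}

The two theorems are proved together in Sections~\ref{sec:ach} and~\ref{sec:conv}.

\begin{remark}
The codes we construct satisfy $\|\bX\|^2\le nP$ with probability one. The converse uses only non-adaptive strategies, and only that the leakage is $o(n)$. Thus neither adaptivity nor the choice between weak and strong secrecy changes the answer.
\end{remark}

\begin{remark}
The function $\Phi$ has a second form,
\begin{equation}\label{eq:dual}
\Phi(\beta,\alpha)=\frac12\sum_jd(\theta_j\|\beta_j),\qquad 0\le\theta_j\le\beta_j,\qquad\sum_j\theta_j\le\alpha ,
\end{equation}
where $\theta_j=\lambda\beta_j/(1-\beta_j+\lambda\beta_j)$. Here $\lambda=1$ if $\alpha\ge\sum_j\beta_j$, and otherwise $\lambda\in[0,1)$ solves $\sum_j\theta_j=\alpha$. To see this, note that the bracket in \eqref{eq:Phi} is concave in $\log\lambda$ with derivative $\alpha-\sum_j\theta_j$, and that $d(\theta_j\|\beta_j)=\theta_j\log\lambda-\log(1-\beta_j+\lambda\beta_j)$. The case $\alpha=0$ is the limit $\lambda\to0$. In the converse, the wiretapper spends $\theta_jn$ taps on the $j$th eigenmode.
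\end{remark}

\begin{corollary}\label{cor:scalar}
Let $\mH$ and $\mG$ be scalars, $s_1=\mH^2P$, $s_2=\mG^2P$ and $\beta=[s_1-s_2]^+/(1+s_1)$. Then
\begin{equation}\label{eq:scalar}
\mathsf C_s(\alpha)=\begin{cases}\frac12\,d(\alpha\|\beta),&\alpha\le\beta,\\ 0,&\alpha>\beta.\end{cases}
\end{equation}
\end{corollary}

This follows from \eqref{eq:dual}, since $\beta^{(1)}(\mK)$ is nondecreasing in the scalar $\mK$. The next corollary also follows from \eqref{eq:dual}.

\begin{corollary}
For all $\mH$ and $\mG$, $\mathsf C_s(\alpha)>0$ if and only if $\alpha<\max_{\mK\in\mathcal K}\sum_j\beta_j^{(1)}(\mK)$.
\end{corollary}

\begin{remark}
At $\alpha=0$, \eqref{eq:main} becomes $\max_{\mK}\frac12\sum_j[\log\gamma_j]^+$. This is the secrecy capacity of the multiple-antenna wiretap channel in the form given in \cite{BLPS}. At $\alpha_1=\alpha_2=0$, Theorem~\ref{thm:bc} gives the region of \cite{LLPS}.
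\end{remark}

\section{Achievability}\label{sec:ach}
We treat the broadcast model; Theorem~\ref{thm:main} is the case $R_2=0$. By continuity we may take $\mK\succ0$ with $\tr\mK<P$. For any $\mK\succ0$, simultaneous diagonalization gives an invertible matrix $\mB$ with
\begin{equation}\label{eq:B}
\mB^T(\mK^{-1}+\mG^T\mG)\mB=\mI,\qquad\mB^T(\mK^{-1}+\mH^T\mH)\mB=\diag(\gamma_j).
\end{equation}
Let $X\sim\mathcal N(0,\mK)$ and $\tilde X=\mB^{-1}X$. Then $\Cov(\tilde X|V)=\mI$ and $\Cov(\tilde X|Y)=\diag(1/\gamma_j)$.

Fix rates $0<R_k<\Phi(\beta^{(k)}(\mK),\alpha_k)$. A message of rate zero is handled by replacing its auxiliary variable and its label below by constants. Choose $\lambda_k\in(0,1)$ at which the objective in \eqref{eq:Phi} exceeds $R_k$. With fresh independent standard Gaussians $N_j''$, define
\begin{equation}
U_1=\Big(\sqrt{\lambda_1^{-1}-1}\;\tilde X_j+N_j''\Big)_{j:\gamma_j>1},\qquad
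U_2=\Big(\sqrt{(\lambda_2^{-1}-1)\gamma_j}\;\tilde X_j+N_j''\Big)_{j:\gamma_j<1}.
\end{equation}
Let $r_k\ge1$ be the dimension of $U_k$. The components of $\tilde X$ are independent given $V$, and also given $Y$. Therefore
\begin{equation}\label{eq:cov}
\Cov(U_1|V,U_2)=\frac{\mI}{\lambda_1},\qquad
\Cov(U_1|Y)=\diag\Big(\frac{1-\beta_j^{(1)}+\lambda_1\beta_j^{(1)}}{\lambda_1}\Big)_{j:\gamma_j>1},
\end{equation}
and the same holds with the roles of the two users exchanged. Put $h_1=h(U_1|Y)$, $h_2=h(U_2|V)$ and
\[
\eta_k=\frac{r_k}2\log\frac{2\pi e}{\lambda_k}-\frac{\alpha_k}2\log\frac1{\lambda_k}.
\]
By \eqref{eq:cov}, $\eta_k-h_k$ is the objective in \eqref{eq:Phi} at $\lambda_k$. We can thus fix $\epsilon\in(0,1)$ with
\begin{equation}\label{eq:rates}
R_k+h_k+2\epsilon<\eta_k .
\end{equation}

\emph{Protocol A (key agreement).} Let $(\bU_1,\bU_2,\bX,\bY,\bV)$ consist of $n$ independent copies of the variables above. Partition $\R^{nr_k}$ into cubes of side $1/n$. Give each cube an independent uniform label $(m_k,c_k)$, where $m_k$ takes $\lceil e^{nR_k}\rceil$ values and $c_k$ takes $\lceil n^{nr_k}e^{n(h_k+\epsilon)}\rceil$ values. Let $L_k$ be the number of labels, and let $\Lambda_k=(M_k,C_k)$ be the label of the cube that contains $\bU_k$. Here $M_k$ is the key and $C_k$ is public. Write $\Lambda=(\Lambda_1,\Lambda_2)$ and $L=L_1L_2$.

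\emph{Protocol B (channel coding with public randomness).} The label $\Lambda$ is drawn uniformly. The transmitter draws $\bX$ from its conditional law given $\Lambda$ in Protocol A. The decoders are those of Protocol A. The public part $(C_1,C_2)$ will be fixed at the end.

\subsection{Useful Lemmas}
The first lemma limits the entropy that adaptive taps can remove.

\begin{lemma}\label{lem:post}
In Protocol A, let $Z_\sigma$ be the view of receiver 2 under any strategy with at most $\alpha_1n$ taps. Given $(Z_\sigma,\bU_2)$, the vector $\bU_1$ is almost surely Gaussian, with covariance between $\mI$ and $\mI/\lambda_1$ and with differential entropy at least $n\eta_1$. The same holds with the users exchanged.
\end{lemma}

The second lemma shows that one labeling works for all such distributions, provided the mean is not extremely large.

\begin{lemma}\label{lem:bin}
Fix an integer $r\ge1$, numbers $\lambda,\epsilon\in(0,1)$ and $\eta\in\R$. Let $\mathcal G_n$ be the set of Gaussian laws $\mathcal N(b,\Gamma)$ on $\R^{nr}$ with $\|b\|\le e^{n^2}$, $\mI\preceq\Gamma\preceq\mI/\lambda$ and differential entropy at least $n\eta$. Label the cubes of side $1/n$ independently and uniformly with $L_0\le n^{nr}e^{n(\eta-\epsilon)}$ labels. For all large $n$, with probability at least $1-\exp(-e^{\epsilon n/4})$, every label has probability at least $(1-n^{-2})/L_0$ under every law in $\mathcal G_n$.
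\end{lemma}

The proofs are in Appendices~\ref{app:post} and~\ref{app:bin}. We also use the following fact. If $Q=\mathcal N(b,\Gamma)$ is a law on $\R^m$ and $q(u)=(u-b)^T\Gamma^{-1}(u-b)$, then $Q$ has density
\begin{equation}\label{eq:dens}
\exp\big(-h(Q)+\tfrac12(m-q(u))\big).
\end{equation}
Under $Q$, the variable $q$ is chi-squared with $m$ degrees of freedom. If $\Gamma\succeq\mI$, then $\sqrt q$ varies by at most $\sqrt m/n$ on a cube.

\subsection{Proof}
\emph{Step 1: Reliability of Protocol A.} Let $m=nr_k$, and let $Q$ be the law of $\bU_k$ given the output of receiver $k$. Then $h(Q)=nh_k$, and the covariance of $Q$ is at least $\mI$. The receiver lists the cubes that meet $\{q\le m+\epsilon n/2\}$. The true cube is listed with probability tending to one.

On a listed cube, $q\le m+\epsilon n/2+O(1)$. By \eqref{eq:dens}, each listed cube has $Q$-probability at least $n^{-m}e^{-n(h_k+\epsilon/2)}$ for large $n$. So at most $n^me^{n(h_k+\epsilon/2)}$ cubes are listed. The receiver outputs the key of a listed cube whose public label is $C_k$. Averaged over the labeling, a wrong listed cube has this public label with probability at most $e^{-\epsilon n/2}$.

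By \eqref{eq:rates}, Lemma~\ref{lem:bin} applies with $L_0=L_k$. Using Markov's inequality, fix labelings for which the error probabilities tend to zero and the conclusion of Lemma~\ref{lem:bin} holds for both users.

\emph{Step 2: Secrecy of Protocol A.} Put $\delta=n^{-2}$ and $\zeta=e^{-n^2}$. Fix a strategy $\sigma$ of receiver 2. The posterior mean $b=\E[\bU_1|Z_\sigma,\bU_2]$ satisfies $\E\|b\|^2\le\E\|\bU_1\|^2=O(n)$. Hence $\Prob(\|b\|>e^{n^2})\le\zeta$ for large $n$, uniformly in $\sigma$. Outside this event, Lemmas~\ref{lem:post} and~\ref{lem:bin} give
\[
\Prob(\Lambda_1=\ell_1|Z_\sigma,\bU_2)\ge(1-\delta)/L_1\quad\text{for every }\ell_1 .
\]
Averaging the corresponding bound for the other user gives $\Prob(\Lambda_2=\ell_2)\ge(1-\delta)(1-\zeta)/L_2$. Since $\Lambda_2$ is a function of $\bU_2$, for every $\ell=(\ell_1,\ell_2)$ and every Borel set $F$,
\begin{align}
\Prob(\Lambda=\ell,\,Z_\sigma\in F)&\ge\frac{1-\delta}{L_1}\big[\Prob(\Lambda_2=\ell_2,\,Z_\sigma\in F)-\zeta\big]\nonumber\\
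&\ge\frac1L\big[\Prob(Z_\sigma\in F|\Lambda_2=\ell_2)-3\delta\big].\label{eq:lower}
\end{align}
The last line holds for large $n$ because $\log L_2=O(n\log n)$.

Taking $F$ to be the whole space shows that
\begin{equation}\label{eq:excess}
x(\ell):=L\,\Prob(\Lambda=\ell)-(1-3\delta)\ge0 .
\end{equation}
The average of $x(\ell)$ over all $\ell$ is $3\delta$. Divide \eqref{eq:lower} by $\Prob(\Lambda=\ell)\le(1+x(\ell))/L$ and take the supremum over $F$. This gives
\begin{equation}\label{eq:tv}
\V\big(P_{Z_\sigma|\Lambda=\ell},\,P_{Z_\sigma|\Lambda_2=\ell_2}\big)\le3\delta+x(\ell).
\end{equation}
The right side does not depend on $\sigma$. So the bound remains valid when the strategy is chosen with knowledge of the public labels. The symmetric bound for receiver 1 has the same right side.

\emph{Step 3: Transfer to Protocol B.} In both protocols the outputs and the views depend on $\Lambda$ only through $\bX$. Thus the laws $P_{Z_\sigma|\Lambda=\ell}$ are the same in both. By \eqref{eq:excess}, $1/L\le2\Prob(\Lambda=\ell)$ for large $n$. Hence every event determined by $(\Lambda,\bX,\bY,\bV)$ is at most twice as likely in Protocol B as in Protocol A. In particular, the error probability of Protocol B tends to zero. Also, since $\tr\mK<P$, the average over $\ell$ of
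\[
\pi(\ell)=\Prob(\|\bX\|^2>nP\,|\,\Lambda=\ell)
\]
is exponentially small.

\emph{Step 4: Removing the public randomness.} For each value of $(c_1,c_2)$, average the error probability, $x(\ell)$ and $\pi(\ell)$ over the two messages. By Markov's inequality there is a value for which all three averages are at most four times their overall means. Fix it. The encoder draws $\bX$ as in Protocol B, and sends $0$ instead if $\|\bX\|^2>nP$. Given the messages, this changes the law of any output or view by at most $\pi(\ell)$. The resulting code is reliable and meets the power constraint.

By \eqref{eq:tv}, for every $\sigma$ the law of $(M_1,M_2,Z_\sigma)$ is within $O(n^{-2})$ in total variation of a law under which $M_1$ is uniform and independent of $(M_2,Z_\sigma)$. Therefore the distance $\nu$ between $P_{M_1|M_2,Z_\sigma}$ and the uniform law satisfies $\E\nu=O(n^{-2})$, uniformly in $\sigma$. Two laws on $J$ points at distance $\nu$ have entropies that differ by at most $\nu\log J+H_b(\nu)$ \cite{Zhang}. By concavity of $H_b$,
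\[
I(M_1;Z_\sigma,M_2)\le(\E\nu)\log\lceil e^{nR_1}\rceil+H_b(\E\nu)=O(1/n).
\]
The same argument applies to $M_2$. This proves achievability in Theorems~\ref{thm:main} and~\ref{thm:bc}.

\section{Converse}\label{sec:conv}
The converse rests on the following inequality, which is proved in Appendix~\ref{app:proj}.

\begin{lemma}[Projection versus noise]\label{lem:proj}
Let $\rho>0$, $\beta=\rho/(1+\rho)$ and $0\le\theta\le\beta$. There is a constant $c=c(\rho,\theta)$ with the following property. Let $(M,\bX)$ be any random pair in which $M$ takes finitely many values, $\bX\in\R^n$, and $\|\bX\|^2\le n\rho$ almost surely. Let $\bN\sim\mathcal N(0,\mI)$, and let $\mA$ be a $\lfloor\theta n\rfloor\times n$ matrix of independent $\mathcal N(0,1/n)$ entries, with $\bN$, $\mA$ and $(M,\bX)$ independent. Then
\begin{equation}\label{eq:proj}
I(M;\bX+\bN)\le I(M;\mA\bX|\mA)+\frac n2\,d(\theta\|\beta)+cn^{8/9}.
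\end{equation}
\end{lemma}

Consider codes of rate $R$ whose error probability vanishes and whose leakage is $o(n)$, uniformly over non-adaptive strategies. Fix $\epsilon>0$.

\emph{Step 1: Selecting a covariance.} By compactness there is a finite family of positive definite matrices of trace at most $P+2\epsilon$ such that every positive semidefinite matrix of trace at most $P+\epsilon$ is dominated by one of them. For example, add $(\epsilon/t)\mI$ to each point of an $(\epsilon/t)$-net in operator norm. Markov's inequality gives $\Prob(\|\bX\|^2\le n(P+\epsilon))\ge\epsilon/(P+\epsilon)$. So there are $p>0$ and a member $\mK$ of the family such that
\begin{equation}\label{eq:cell}
\Prob\Big(\sum_{i=1}^nX_iX_i^T\preceq n\mK\Big)\ge2p
\end{equation}
for infinitely many $n$. We consider only these $n$. Take $\mB$ and $\gamma_j$ from \eqref{eq:B}. Let $\tilde\bX^{(j)}\in\R^n$ collect the $j$th components of $\mB^{-1}X_1,\dots,\mB^{-1}X_n$.

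\emph{Step 2: Enhancing the receiver.} As in \cite{LS,BLPS}, we pass to a degraded channel. For each $j$ with $\gamma_j>1$, let
\[
\bW_j=\sqrt{\gamma_j-1}\,\tilde\bX^{(j)}+\bN_j
\]
with fresh standard Gaussian noise, and let $\bW$ collect these vectors. By \eqref{eq:B},
\[
\mB^T\mG^T\mG\mB+\diag([\gamma_j-1]^+)\succeq\mB^T\mH^T\mH\mB .
\]
Whenever $\mathsf F_1^T\mathsf F_1\succeq\mathsf F_2^T\mathsf F_2$, we have $\mathsf F_2=\mathsf L\mathsf F_1$ for a contraction $\mathsf L$. The channel with matrix $\mathsf F_2$ is then simulated from the one with matrix $\mathsf F_1$ by applying $\mathsf L$ and adding Gaussian noise of covariance $\mI-\mathsf L\mathsf L^T$. Thus $\bY$ can be simulated from $(\bV,\bW)$, and Fano's inequality gives
\begin{equation}\label{eq:fano}
H(M|\bV,\bW)=o(n).
\end{equation}

\emph{Step 3: Bounding the part of the codeword not explained by $\bV$.} By \eqref{eq:B}, $\mB^{-1}=\mB^T(\mK^{-1}+\mG^T\mG)$. Hence
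\[
E_i:=\mB^{-1}X_i-\mB^T\mG^TV_i=\mB^T\big(\mK^{-1}X_i-\mG^TN_i'\big).
\]
Let $\mathbf E^{(j)}\in\R^n$ collect the $j$th components of the $E_i$, and let $b_j$ be the $j$th column of $\mB$. Condition on any $\bX$ in the event of \eqref{eq:cell}. Then $\mathbf E^{(j)}$ is a fixed vector of squared norm at most $nb_j^T\mK^{-1}b_j$, plus white Gaussian noise of variance $b_j^T\mG^T\mG b_j$. Since $b_j^T(\mK^{-1}+\mG^T\mG)b_j=1$, the variable $\|\mathbf E^{(j)}\|^2$ has conditional mean at most $n$ and conditional variance at most $6n$. By Chebyshev's inequality, the event
\[
\mathcal E=\big\{\|\mathbf E^{(j)}\|^2\le n(1+\epsilon)\text{ for all }j\big\}
\]
has probability at least $p$ for large $n$. It is determined by $(\bX,\bV)$.

\emph{Step 4: Replacing $\bW$ by taps.} Put $\rho_j=(1+\epsilon)[\gamma_j-1]^+$ and $\beta_j^\epsilon=\rho_j/(1+\rho_j)$. Let $\theta_j$ be the allocation in \eqref{eq:dual} for $\beta^\epsilon$. For each $j$ with $\gamma_j>1$, draw an independent $\lfloor\theta_jn\rfloor\times n$ Gaussian matrix $\mA_j$. Let $\mA$ collect these matrices, and let $Z$ consist of $\bV$ and the vectors $\mA_j\tilde\bX^{(j)}$. For each value of $\mA$, this is the view of a non-adaptive strategy with at most $\mu$ taps. Hence
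\begin{equation}\label{eq:leak}
I(M;Z|\mA)=o(n).
\end{equation}

We replace the $\bW_j$ one at a time. Let $S_j$ consist of $\bV$, the pairs $(\mA_i,\mA_i\tilde\bX^{(i)})$ for $i<j$, and the $\bW_i$ for $i>j$. Given $S_j$ and $\mathcal E$, the pair $(\bN_j,\mA_j)$ keeps its law and is independent of $(M,\bX)$. The vector $\sqrt{\gamma_j-1}\,\mathbf E^{(j)}$ then has squared norm at most $n\rho_j$, and it differs from $\sqrt{\gamma_j-1}\,\tilde\bX^{(j)}$ by a known vector. Applying Lemma~\ref{lem:proj} for each value of $S_j$ gives
\[
I(M;\bW_j|S_j,\mathcal E)\le I(M;\mA_j,\mA_j\tilde\bX^{(j)}|S_j,\mathcal E)+\frac n2d(\theta_j\|\beta_j^\epsilon)+o(n).
\]
Add $I(M;S_j|\mathcal E)$ to both sides and chain these inequalities over $j$. By \eqref{eq:dual},
\begin{equation}\label{eq:swap}
I(M;\bV,\bW|\mathcal E)\le I(M;Z|\mA,\mathcal E)+n\Phi(\beta^\epsilon,\alpha)+o(n).
\end{equation}

\emph{Step 5: Removing the conditioning.} Since $M$ is uniform and $\Prob(\mathcal E)\ge p$,
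\begin{gather*}
H(M|\mathcal E)\ge nR+\log p,\qquad H(M|\bV,\bW,\mathcal E)\le\frac{H(M|\bV,\bW)}p,\\
I(M;Z|\mA,\mathcal E)\le\frac{I(M;Z|\mA)+\log2}p .
\end{gather*}
With \eqref{eq:fano}, \eqref{eq:leak} and \eqref{eq:swap}, these give $R\le\Phi(\beta^\epsilon,\alpha)$. Now let $\epsilon\to0$ along a sequence on which $\mK$ converges to some $\mK^*\in\mathcal K$. By continuity, $R\le\Phi(\beta^{(1)}(\mK^*),\alpha)$. This proves Theorem~\ref{thm:main}.

In the broadcast model, Step 1 involves only the law of $\bX$, so one matrix $\mK$ serves both messages. Apply Steps 2--5 to $M_1$, treating $M_2$ as randomness of the encoder. Then apply them to $M_2$ with $\mH$ and $\mG$ exchanged, which replaces each $\gamma_j$ by $1/\gamma_j$. We obtain $R_k\le\Phi(\beta^{(k)}(\mK^*),\alpha_k)$ for $k=1,2$ with a common $\mK^*$. This proves Theorem~\ref{thm:bc}.

\section{Discussion}\label{sec:disc}
For one antenna, the objective in \eqref{eq:Phi} is the expression in \eqref{eq:NY} evaluated at a Gaussian pair with $I(U;X|V)=\frac12\log(1/\lambda)$. Gaussian pairs need not maximize that expression. Take $\mH=1$ and $\mG=0$, and let $U=X$ equal $a$ with probability $P/a^2$ and $0$ otherwise. For large $a$ we have $H(X)\ge P/a^2$, while Fano's inequality gives $H(X|Y)\le e^{-\Omega(a^2)}$. The expression equals $(1-\alpha)H(X)-H(X|Y)$, so it can be made positive for every $\alpha<1$. In contrast, \eqref{eq:scalar} vanishes once $\alpha\ge P/(1+P)$. Rare, strong pulses survive taps at random positions but not taps in random directions. It is the wiretapper's freedom to choose a basis that makes Gaussian signaling optimal.

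That adaptivity costs nothing is also not automatic. Consider a noiseless binary main channel, with $V$ an erasure channel of erasure probability $\varepsilon>\alpha$. Then \eqref{eq:NY} equals $\varepsilon(1-\alpha)$ bits. A wiretapper who listens first taps only erased positions, and leaves at most $\varepsilon-\alpha$ bits. Our Gaussian scheme gives her no such opening, because the covariance bounds of Lemma~\ref{lem:post} hold whatever she has observed.

Formula \eqref{eq:scalar} shows that the first few taps are expensive. For $\beta>0$, the loss $\mathsf C_s(0)-\mathsf C_s(\alpha)$ is asymptotic to $\frac\alpha2\log\frac1\alpha$ as $\alpha\to0$, whereas in \eqref{eq:NY} it is at most $\alpha\log|\mathcal X|$. For $\mG=0$ and fixed $\alpha<1$, the capacity at high power is $\frac{1-\alpha}2\log s_1-\frac12H_b(\alpha)+o(1)$. Finally, the codes of Section~\ref{sec:ach} with $\mH=1$, $\mG=0$ and $P=\rho$ show that the coefficient $\frac12d(\theta\|\beta)$ in Lemma~\ref{lem:proj} cannot be reduced.

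\section{Conclusion}\label{sec:conc}
We have determined the strong secrecy capacity of the real multiple-antenna Gaussian wiretap channel, with fixed known matrices and a total power constraint, against $\alpha n$ adaptive noiseless linear taps. We have also determined the capacity region of its two-message broadcast version. Our rates are achievable against a wiretapper who is confined to individual symbols or to the per-symbol measurements of \cite{HY}, but we do not claim that they are optimal in those weaker models. Our codes are not computationally efficient. Efficient constructions and the multiple access version are natural next problems.

\appendices
\section{Proof of Lemma~\ref{lem:post}}\label{app:post}
Given $(\bV,\bU_2)$, the pair $(\bX,\bU_1)$ is jointly Gaussian, and $\bU_1$ has covariance $\mI/\lambda_1$ by \eqref{eq:cov}. Suppose the pair is jointly Gaussian given $(\bV,\bU_2,T_1,\dots,T_{l-1})$. Under this conditioning $a_l$ is a fixed vector. Conditioning further on $T_l=\langle a_l,\bX\rangle$ therefore preserves joint Gaussianity, and subtracts a positive semidefinite matrix of rank at most one from the covariance.

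By induction, the final covariance $\Gamma$ of $\bU_1$ is such that $\mI/\lambda_1-\Gamma$ is positive semidefinite with rank at most $\alpha_1n$. The noise in the definition of $\bU_1$ is independent of $(\bX,\bV,\bU_2)$, so $\Gamma\succeq\mI$. Hence at most $\alpha_1n$ eigenvalues of $\Gamma$ differ from $1/\lambda_1$, and these are at least $1$. It follows that $\frac12\log\det(2\pi e\Gamma)\ge n\eta_1$. The other user is treated in the same way.

\section{Proof of Lemma~\ref{lem:bin}}\label{app:bin}
Put $m=nr$ and fix $Q\in\mathcal G_n$. Call a cube \emph{light} if it contains a point with $q\ge m-\epsilon n/2$. By the chi-squared tail bound, the light cubes have total probability at least $1-n^{-3}$ for large $n$. Throughout a light cube, $q\ge m-\epsilon n/2-2r$. By \eqref{eq:dens}, its probability is at most
\[
n^{-m}e^{-n\eta+\epsilon n/4+r}\le e^{-\epsilon n/2}/L_0 .
\]

Fix a label. The total probability of the light cubes with that label is a sum of independent variables in $[0,e^{-\epsilon n/2}/L_0]$, with mean at least $(1-n^{-3})/L_0$. By the multiplicative Chernoff bound, the sum falls below $(1-2n^{-3})/L_0$ with probability at most
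\begin{equation}\label{eq:chernoff}
\exp\big(-\tfrac14n^{-6}e^{\epsilon n/2}\big).
\end{equation}

For $\Gamma,\Gamma'\succeq\mI$ we have
\[
\V\big(\mathcal N(b,\Gamma),\mathcal N(b',\Gamma')\big)\le\|b-b'\|+\|\Gamma-\Gamma'\|_F .
\]
Indeed, along the segment joining the two parameters, the Fisher information is at most $\|b-b'\|^2+\frac12\|\Gamma-\Gamma'\|_F^2$. By the Cauchy--Schwarz inequality, its square root bounds the $L^1$ norm of the derivative of the density.

The class $\mathcal G_n$ has $O(n^2)$ real parameters, each at most $e^{n^2}$ in magnitude for large $n$, and $\log L_0=O(n\log n)$. So it has a subset of size $e^{O(n^4)}$ that approximates every member within $n^{-3}/L_0$ in total variation. Apply \eqref{eq:chernoff} to all members of this subset and all labels. The total failure probability is at most $\exp(-e^{\epsilon n/4})$ for large $n$. When there is no failure, every label has probability at least $(1-3n^{-3})/L_0\ge(1-n^{-2})/L_0$ under every law in $\mathcal G_n$.

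\section{Proof of Lemma~\ref{lem:proj}}\label{app:proj}
We use two published results. The first consists of standard identities for Gaussian channels, applied for each value of the side information.

\begin{lemma}[\cite{GSV,PP}]\label{lem:immse}
Let $\bX$ be a bounded random vector and $\Omega$ any side information. Let $\bY_s=\sqrt s\,\bX+\bN$, where $\bN$ is standard Gaussian and independent of $(\bX,\Omega)$, and let $\Sigma_s=\Cov(\bX|\bY_s,\Omega)$. Then
\[
\frac{d}{ds}I(\bX;\bY_s|\Omega)=\frac12\E\tr\Sigma_s,\qquad\frac d{ds}\E\tr\Sigma_s=-\E\|\Sigma_s\|_F^2 .
\]
\end{lemma}

The second is \cite[Theorem 1]{Reeves} for a single projection, simplified using the inequalities $\beta_1\le\beta_2\le\gamma$ in the notation of that paper. Here $W_2$ is the quadratic Wasserstein distance.

\begin{lemma}[\cite{Reeves}]\label{lem:clt}
Let $\xi$ be a random vector in $\R^n$ with $D=\E\|\xi\|^2/n<\infty$. Put $a=\E\big|\|\xi\|^2/n-D\big|$ and $b=\|\E\xi\xi^T\|_F/n$. Let $g\sim\mathcal N(0,\mI/n)$ be independent of $\xi$, and let $Q_g$ be the law of $\langle g,\xi\rangle$ given $g$. Then
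\[
\E\,W_2^2\big(Q_g,\mathcal N(0,D)\big)\le40\big(a+2\sqrt{Db}\big).
\]
\end{lemma}

\subsection{Setup}
For $\theta=0$, \eqref{eq:proj} follows from the capacity bound $I(M;\bX+\bN)\le\frac n2\log(1+\rho)$. So let $\theta>0$, $k=\lfloor\theta n\rfloor$ and $\kappa=k/n$. We may assume that $n$ is large. All implied constants depend only on $\rho$ and $\theta$.

The variable $\lceil\|\bX\|^2\rceil$ takes at most $n\rho+2$ values. Conditioning on it changes each mutual information in \eqref{eq:proj} by at most $\log(n\rho+2)$. We may therefore assume that $\|\bX\|^2$ lies in an interval of length one.

Let $g_1,\dots,g_k$ be the rows of $\mA$. For $s\ge0$ and $0\le j\le k$, define
\[
O_{s,j}=\big(\bY_s,\ (g_l,\langle g_l,\bX\rangle)_{l\le j}\big),\qquad F(s,j)=I(M;O_{s,j}),\qquad\Sigma_{s,j}=\Cov(\bX|O_{s,j}).
\]
We must bound $F(1,0)-F(0,k)$. We will lower $s$ from $1$ to $0$ in $k$ equal steps, adding one tap at each step.

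Let $e(s,j)=\E\tr\Sigma_{s,j}$ and $f(s,j)=\E\tr\Cov(\bX|O_{s,j},M)$. With $\Omega$ denoting the first $j$ rows and taps,
\[
F(s,j)=I(M;\Omega)+I(\bX;\bY_s|\Omega)-I(\bX;\bY_s|\Omega,M).
\]
Lemma~\ref{lem:immse} then gives
\begin{equation}\label{eq:deriv}
\partial_sF(s,j)=\frac{e(s,j)-f(s,j)}2\in\Big[0,\frac{n\rho}2\Big],\qquad\int_0^\infty\E\|\Sigma_{s,j}\|_F^2\,ds\le n\rho .
\end{equation}

In the next three subsections, fix $s\in[0,2]$ and $j<k$. Write $O=O_{s,j}$, $\Sigma=\Sigma_{s,j}$, $\bar\bX=\E[\bX|O]$ and $D=\tr\Sigma/n$. Note that $D$ is a function of $O$ and that $D\le\rho$.

\subsection{The posterior variance}
We claim that
\begin{equation}\label{eq:var}
\E\big[D-v(s,j)\big]^+=O(n^{-1/2}),\qquad\text{where}\quad v(s,j)=\Big(1-\frac jn\Big)\frac{\rho}{1+s\rho}.
\end{equation}
The estimate $\frac{\sqrt s\rho}{1+s\rho}\bY_s$ of $\bX$ has error $\mathbf e=(\bX-\sqrt s\rho\bN)/(1+s\rho)$. Given $\bX$, the variable $\|\mathbf e\|^2/n$ has mean at most $\rho/(1+s\rho)$ and variance $O(1/n)$.

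The observation $O$ determines the projection of $\mathbf e$ on the span of $g_1,\dots,g_j$. Adding this projection to the estimate leaves a squared error $J\|\mathbf e\|^2$ with $J\in[0,1]$. The span is a uniformly random $j$-dimensional subspace, independent of $\mathbf e$. So $J$ has the beta distribution with parameters $(n-j)/2$ and $j/2$, or equals $1$ if $j=0$. Its mean is $1-j/n$ and its variance is $O(1/n)$. Therefore
\[
\E\Big[\frac{J\|\mathbf e\|^2}n-v(s,j)\Big]^+\le\E\Big[\frac{\|\mathbf e\|^2}n-\frac\rho{1+s\rho}\Big]^++\rho\,\E|J-\E J|=O(n^{-1/2}).
\]
The conditional mean minimizes the conditional squared error, so $D\le\E[J\|\mathbf e\|^2/n\,|\,O]$. Jensen's inequality now gives \eqref{eq:var}.

\subsection{The next tap is nearly Gaussian}
Let $g=g_{j+1}$, $\xi=\bX-\bar\bX$ and $T=\langle g,\xi\rangle$. Apply Lemma~\ref{lem:clt} to the law of $\xi$ given $O$, for which $b=\|\Sigma\|_F/n$. We have
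\[
\|\xi\|^2=\|\bX\|^2-2\langle\xi,\bar\bX\rangle-\|\bar\bX\|^2 .
\]
The first term varies by at most one. Given $O$, the inner product has mean zero and variance $\bar\bX^T\Sigma\bar\bX\le n\rho\|\Sigma\|_F$. Hence $a\le1/n+2\sqrt{\rho b}$.

Given $(O,g)$, couple $T$ to a variable $T'\sim\mathcal N(0,D)$ by the quantile coupling, which attains $W_2$ in one dimension. We can take $T'$ to be a function of $(T,O,g)$ and an independent uniform variable. By Lemma~\ref{lem:clt} and Jensen's inequality,
\begin{equation}\label{eq:w}
w(s,j)^2:=\E(T-T')^2\le\frac{40}n+160\sqrt\rho\,\Big(\frac{\E\|\Sigma_{s,j}\|_F^2}{n^2}\Big)^{1/4}.
\end{equation}

\subsection{The information gained from one tap}
Let $\hat T=\langle g,\E[\bX|O,M]-\bar\bX\rangle$. Since $g$ is independent of $(M,\bX,O)$, we have $\E(T-\hat T)^2=f(s,j)/n\le\rho$. Put $\Delta=\E[(T'-\hat T)^2|O,g]$ and $w=w(s,j)$. The triangle inequality in $L^2$ gives
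\begin{equation}\label{eq:Delta}
\E\Delta\le f(s,j)/n+2\sqrt\rho\,w+w^2 .
\end{equation}
Given $(O,g)$, the variable $T'$ is Gaussian with variance $D$, and $\hat T$ is a function of $M$ that reproduces it with distortion $\Delta$. By data processing and the Gaussian rate-distortion function,
\begin{equation}\label{eq:rd}
F(s,j+1)-F(s,j)=I(M;T|O,g)\ge I(M;T'|O,g)\ge\frac12\E\Big[\log\frac D\Delta\Big]^+ ,
\end{equation}
where the last integrand is read as zero when $D=0$.

Define $\psi(y)=y-1-\log y$ for $y\ge1$, and $\psi(y)=0$ for $0\le y<1$. This function is nondecreasing and $1$-Lipschitz. As a function of $\Delta$, the sum $[\log(D/\Delta)]^++\Delta/\kappa$ is smallest at $\Delta=\min\{D,\kappa\}$, where it equals $D/\kappa-\psi(D/\kappa)$. Thus
\begin{equation}\label{eq:tangent}
\Big[\log\frac D\Delta\Big]^+\ge\frac{D-\Delta}\kappa-\psi\Big(\frac D\kappa\Big).
\end{equation}
Insert \eqref{eq:tangent} in \eqref{eq:rd}. Using $\E D=e(s,j)/n$ together with \eqref{eq:deriv}, \eqref{eq:var} and \eqref{eq:Delta}, we obtain
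\begin{equation}\label{eq:onetap}
F(s,j+1)-F(s,j)\ge\frac1k\,\partial_sF(s,j)-\frac12\psi\Big(\frac{v(s,j)}\kappa\Big)-O\big(w+w^2+n^{-1/2}\big).
\end{equation}

\subsection{Exchanging the noisy observation for taps}
The error $w$ is controlled only on average over $s$, so we smooth $F$. Put $\omega=n^{-1/9}$ and
\[
\bar F(s,j)=\frac1\omega\int_s^{s+\omega}F(s',j)\,ds',\qquad0\le s\le1 .
\]
By \eqref{eq:deriv}, \eqref{eq:w} and Jensen's inequality, the average of $w^2$ over any such window is $O((n\omega)^{-1/4})=O(n^{-2/9})$. Hence the average of $w$ is $O(n^{-1/9})$. Since $v(s,j)$ decreases in $s$, averaging \eqref{eq:onetap} gives
\begin{equation}\label{eq:gain}
\bar F(s,j+1)-\bar F(s,j)\ge\frac1k\partial_s\bar F(s,j)-\frac12\psi\Big(\frac{v(s,j)}\kappa\Big)-O(n^{-1/9}).
\end{equation}
By \eqref{eq:deriv}, the derivative $\partial_s\bar F(s,j)=(F(s+\omega,j)-F(s,j))/\omega$ is Lipschitz in $s$ with constant $n\rho/(2\omega)$. So
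\begin{equation}\label{eq:loss}
\bar F(s+1/k,j)-\bar F(s,j)\le\frac1k\partial_s\bar F(s,j)+\frac{n\rho}{4\omega k^2}.
\end{equation}
Subtract \eqref{eq:gain} from \eqref{eq:loss} at $s=1-(j+1)/k$. The derivative, which is the only term on the right that depends on the law of $(M,\bX)$, cancels. Summing over $j=0,\dots,k-1$ gives
\begin{equation}\label{eq:sum}
\bar F(1,0)-\bar F(0,k)\le\frac12\sum_{j=0}^{k-1}\psi\Big(\frac{v(1-(j+1)/k,\,j)}\kappa\Big)+O(n^{8/9}).
\end{equation}

The argument of $\psi$ in \eqref{eq:sum} is $y(j/k)+O(1/n)$, where
\[
y(\tau)=\frac{\beta(1-\theta\tau)}{\theta(1-\beta\tau)} .
\]
Since $\theta\le\beta$, we have $y\ge1$ on $[0,1]$. The sum in \eqref{eq:sum} is therefore $n\theta\int_0^1(y-1-\log y)\,d\tau+O(1)$. Direct integration gives
\begin{align*}
\theta\int_0^1(y-1)\,d\tau&=-\frac{\beta-\theta}\beta\log(1-\beta),\\
\theta\int_0^1\log y\,d\tau&=\theta\log\frac\beta\theta-(1-\theta)\log(1-\theta)+\frac{\theta(1-\beta)}\beta\log(1-\beta).
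\end{align*}
The first line minus the second is $d(\theta\|\beta)$. Finally, \eqref{eq:deriv} gives
\[
\bar F(1,0)\ge F(1,0)=I(M;\bX+\bN),\qquad\bar F(0,k)\le F(0,k)+\frac{n\rho\omega}2=I(M;\mA\bX|\mA)+O(n^{8/9}).
\]
Substituting these in \eqref{eq:sum} proves \eqref{eq:proj}.

\end{document}
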